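# Every Stochastic Block Model Is Identified by Motifs with $\widetilde O(q^{5/4})$ Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of moments for networks estimates a model from the densities of small subgraphs, or motifs. For a stochastic block model with $q$ blocks of distinct degrees, motifs with $2q+1$ vertices suffice. Without that assumption, Grzesik, Král' and Pikhurko (2024) proved that $4q^2-q$ vertices suffice, leaving open whether $o(q^2)$ do. We prove that $q^{5/4}(\log q)^{O(1)}$ vertices identify every $q$-block model, even among all graphons. No separation, rank or genericity condition is required. The proof turns motif densities into symmetrized polynomials of the parameters. It then shows that polynomials of degree $\widetilde O(n^{1/4})$ in each variable separate the orbits of the automorphism group of any edge-coloured graph on $n$ vertices.

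## 1 Introduction

*From crabs to networks.* In 1894 Karl Pearson resolved a sample of crab measurements into two hidden populations by matching moments (Pearson, 1894). Ninety years later, the stochastic block model brought hidden populations to relational data (Holland et al., 1983). Its moments are motif densities, and combinatorics soon showed how informative they can be. Chung et al. (1989) proved that the densities of an edge and a four-cycle characterize the one-block model. Lovász and Sós (2008) proved that finitely many motifs characterize any block model, and Bickel et al. (2011) developed motif matching into a statistical method.

The basic question for this method is how large the motifs must be. When the blocks have distinct degrees, stars recover the degrees, and the degrees then serve as names for the blocks. This fails even for the balanced planted partition model. For arbitrary models, the bound has improved from $(10q)^q+q$ vertices (Lovász and Sós, 2008), to $4(2q+3)^8$ (Lovász, 2012), to $4q^2-q$ (Grzesik et al., 2024).

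The quadratic bound has a natural explanation. A polynomial that singles out one ordering of $q$ distinct block proportions has degree at least $\binom q2$, and each motif vertex contributes only one to this degree. We therefore avoid singling out an ordering. Where a large symmetry is expensive to break, we show that it permutes interchangeable parts of the model, and that the order of those parts does not matter.

**Contributions.** **First**, we prove that motifs with $\widetilde O(q^{5/4})$ vertices identify every $q$-block model. This answers the question of whether a subquadratic bound holds.

**Second**, we show how to evaluate symmetrized polynomials of the parameters with small motifs. Degree $d$ in each edge probability and $e$ in each proportion costs $O((\sqrt d+e)\,q\log q)$ vertices.

**Lastly**, we prove a degree bound for separating the orbits of graph automorphism groups. This is the main technical result.

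We do not determine the optimal motif size, for which $2q+1$ is an elementary lower bound.

## 2 Related Work

**Identifiability of Block Models.** Allman et al. (2011) prove identifiability for generic parameters. Celisse et al. (2012) identify models with distinct block degrees from $2q$ nodes. Bickel et al. (2011) use wheel motifs under a linear independence condition, and Gunderson et al. (2023) invert star and bistar densities with a matrix pencil when degrees are distinct. Our result also covers the parameters that these conditions exclude.

**Finite Forcibility.** The closest work is Grzesik et al. (2024), who prove both the $4q^2-q$ bound and the $2q+1$ bound for distinct degrees. We follow their plan of forcing the number of blocks, placing several roots in each block, and simulating parallel edges. We replace their quadratic-size rooted graphs by determinants. The dimension-growth argument for these determinants comes from work on mixtures of product distributions (Chen and Moitra, 2019; Gordon and Schulman, 2022).

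**Separating Invariants.** Göbel (1995) bounds the total degree needed for a permutation group on $n\ge3$ points by $\binom n2$, which is sharp for the alternating group. Hordan et al. (2026) study degree bounds for point clouds and weighted graphs. Theorem 5.1 gives total degree $\widetilde O(n^{5/4})$ for separating the orbits of graph automorphism groups.

**Permutation Groups.** We use Luks's (1982) recursion over block systems and Babai's (2016) treatment of large alternating quotients. Our halving argument is related to the counting in Müller (1977). The corrections in Lemma A.5 adapt Moore's horn-filling argument for simplicial groups (May, 1967).

## 3 Preliminaries

Logarithms are base two, and $\widetilde O$ hides a fixed power of $\log n$ or $\log q$.

### 3.1 Block Models and Motif Densities

A graphon is a symmetric measurable function $U:[0,1]^2\to[0,1]$. The density of a simple graph $F$ in $U$ is
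$$t(F,U)=\mathbb E\prod_{ij\in E(F)}U(x_i,x_j),$$
where the $x_i$ are independent and uniform. A block model $(\pi,W)$ divides $[0,1]$ into blocks of measures $\pi_1,\dots,\pi_q$ and takes the value $W_{uv}$ between blocks $u$ and $v$.

**Assumption 1 (Minimal Representation).** Every $\pi_u$ is positive, and the rows of $W$ are distinct.

This loses no generality, since empty blocks can be deleted and identical blocks merged.

Let $v(q)$ be the least integer with the following property. Any graphon that agrees with a $q$-block model on all motifs with at most $v(q)$ vertices is, almost everywhere, a block model with the same parameters up to relabelling.

### 3.2 Load and Readability

Let $P$ be a finite set of *positions*. The *load* of a polynomial on $\mathbb R^P$ at $p$ is its degree in $y_p$. A function on a finite set $\Omega\subset\mathbb R^P$ is *readable at load $d$* if the indicator of each of its level sets agrees on $\Omega$ with a polynomial of load at most $d$ at every position.

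### 3.3 Permutation Groups

Write $G_S$ for the setwise stabilizer of $S$, and $G^S$ for the group induced on an invariant set $S$. A group $G\le\mathrm{Sym}(V)$ is *2-closed* if it contains every permutation that agrees on each ordered pair with some element of $G$. Automorphism groups of edge-coloured graphs are 2-closed. So is the stabilizer, in a 2-closed group, of a colouring of $V$.

Fix a sufficiently large $n\ge|V|$ and set
$$\Delta=\lceil10\,n^{1/4}\rceil .$$
Call a group *small* if it has no section $A_m$ with $m>\Delta$. Smallness passes to subgroups, quotients and extensions. We use four published results.

- **(F1)** A small primitive group of degree $D$ has order at most $D^{c_0\Delta}$, for an absolute constant $c_0$ (Babai et al., 1982; Liebeck and Shalev, 1999, Theorem 1.4).
- **(F2)** A non-alternating composition factor of a subgroup of $S_n$ has order $n^{O(\log n)}$ (Maróti, 2002). It is therefore small.
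- **(F3)** Let $m$ be large and $r\le m/10$. A subgroup of $A_m$ of index less than $\binom mr$ lies between the pointwise and setwise stabilizers of a unique set of fewer than $r$ points, its *support* (Dixon and Mortimer, 1996, Theorem 5.2A).
- **(F4)** Let $G\le S_n$ map onto $A_m$, where $m>\max\{8,2+\log n\}$. Call a point *affected* if its stabilizer does not map onto $A_m$. Then the pointwise stabilizer of all unaffected points maps onto $A_m$ (Babai, 2016, Unaffected Stabilizers Lemma).

## 4 The Algebra of Motif Densities

The number of blocks is visible in motifs of linear size.

**Theorem 4.1 (Number of Blocks).** For each $r\ge2$ there is a linear combination of densities of motifs with $4r-2$ vertices that vanishes exactly on the block models with fewer than $r$ blocks.

The same construction gives access to polynomials in the parameters. For a polynomial $f$, let $\bar f(\pi,W)$ be its average over all relabellings of the blocks.

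**Theorem 4.2 (Polynomial Access).** Suppose $f$ has degree at most $d\ge1$ in each $W_{uv}$ and at most $e$ in each $\pi_u$. If two $q$-block models agree on all motifs with at most $C(\sqrt d+e)\,q\log q$ vertices, for an absolute constant $C$, then they have the same value of $\bar f$.

Edge probabilities are cheaper than proportions because $k$ roots in each of two blocks supply $k^2$ edges.

## 5 Low-Degree Separation of Orbits

We state the separation theorem relative to a normal subgroup, because the induction needs this form.

**Theorem 5.1 (Orbit Separation).** Let $H\trianglelefteq J\le\mathrm{Sym}(V)$, with $H$ 2-closed. Let $P\subseteq V$ be $J$-invariant, with $J^P/H^P$ small. Let $\Omega\subset\mathbb R^P$ be a union of $N$ orbits of $J$, all of whose vectors have the same multiset of entries. Then the $H$-orbit of $y\in\Omega$ is readable at load $\widetilde O(n^{1/4}+\log N)$.

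Taking $J=H$ and $N=2$ separates any two orbits of a 2-closed group at load $\widetilde O(n^{1/4})$. Vectors with different multisets of entries are already separated by an elementary symmetric polynomial.

**Remark 1 (The Role of Closure).** For $A_n$, separation requires a multiple of the Vandermonde determinant and hence load $n-1$. Lemma A.5 uses 2-closure to exclude this obstruction.

The proof assigns each position at most three coordinates, one set of coordinates for each large alternating quotient. Positions with two or three coordinates lie in arrays, and the cost of breaking their symmetry can be spread over the array. Once every position has at most one coordinate, the group permutes rows freely. It then suffices to read the multiset of rows.

## 6 Identification and Consistency

A block model has about $q^2/2$ parameters, so Theorem 5.1 gives load $\widetilde O(q^{1/2})$. Theorem 4.2 can afford this on $W$, but the load on $\pi$ must be lower.

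**Theorem 6.1 (Separation with Two Budgets).** If $(\pi,W)$ and $(\pi',W')$ are not relabellings of each other, then $\bar f(\pi,W)\ne\bar f(\pi',W')$ for some polynomial $f$ of degree $\widetilde O(q^{1/2})$ in each $W_{uv}$ and $\widetilde O(q^{1/4})$ in each $\pi_u$.

**Theorem 6.2 (Subquadratic Identification).** There is an absolute constant $C$ such that, for all $q\ge2$,
$$2q+1\le v(q)\le C\,q^{5/4}(\log q)^C .$$

**Corollary 6.3 (Method of Moments).** Observe a growing graph drawn from any fixed $q$-block model. Minimize, over all $(\pi,W)$ with $q$ labels, the Euclidean distance between model and empirical densities of the motifs with at most $Cq^{5/4}(\log q)^C$ vertices. The minimizers converge almost surely to the true parameters up to relabelling.

## 7 Discussion and Future Directions

Quadratic-size motifs are not needed, however symmetric the model is. Whether $v(q)=q^{1+o(1)}$ remains open. Our exponent comes from allowing each position at most three coordinates. With four, an array can be nested under one large symmetry while also depending on another, and our reductions do not cover that case.

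Our results concern identification and consistency. They give neither an efficient algorithm nor a sample bound uniform over the parameters. Through (F1), (F2) and (F4), the proof relies on the classification of finite simple groups.

# Appendix: Proofs and Auxiliary Lemmas

We use the notation of Theorem 5.1, but allow $\Omega$ to be any subset of $N$ orbits of $J$. *Cheap* means of load $\widetilde O(\Delta+\log N)$.

The *shape* of $S\subseteq P$ in $y$ is the multiset $\{y_p:p\in S\}$. If the positions of $S$ carry labels, it is the multiset of label–value pairs. To *fix* a function is to restrict $\Omega$ to one of its level sets. The loads of successive restrictions add.

If $S$ belongs to an invariant family of at most $n$ sets, then the restrictions $y_S$ lie in at most $Nn$ orbits of $J_S$.

We often use *halving*: among $M$ distinct vectors, one is determined by at most $\log M$ coordinates. To find it, repeatedly choose a nonconstant coordinate and keep its least frequent value.

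## Auxiliary Lemmas

### Reading positions

**Lemma A.1 (Queries).** If $S$ has constant shape on $\Omega$, then $\{p\in S:y_p=c\}$ is readable at load 1, using only the variables in $S$.

*Proof.* Let $T$ be a possible answer. The product $\prod_{p\in S\setminus T}(y_p-c)$ is nonzero exactly when the answer is $T$. Its value is then determined by the shape. ∎

For disjoint sets $B$, the multilinear polynomials $\prod_{p\in B}(s_{\mathrm{label}(p)}-y_p)$ encode shapes injectively when the constants $s$ are generic. We may therefore treat these sets as positions and their shapes as values.

**Lemma A.2 (Few Values).** Let $S$ have constant shape, and take at most $3n$ labelled subsets of $S$.

1. If the tuple of their shapes takes at most $M$ values, it is readable at load $\log M$ on $S$.
2. If the multiset of their shapes takes at most $M$ values, it is readable at load $\log(6n)\log M$ on $S$.

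*Proof.* Each multiplicity in the tuple is read by one query. By halving, in any set of possible tuples one can be isolated by $\log M$ such multiplicities. Remove that tuple and repeat. The resulting functions form a triangular system, so they span all functions of the tuple.

For the second part, take two different multisets of shapes. Their difference is supported on at most $6n$ shapes. By halving, it stays nonzero when we forget all but $\log(6n)$ values. Thus a function of the multiset, readable at load $\log(6n)$, tells the two apart. Repeat the first argument with these functions as coordinates. ∎

**Lemma A.3 (Small Groups).** Let $S$ have constant shape and belong to an invariant family of at most $n$ sets. If $J_S$ induces a small group on a partition of $S$, then the tuple of shapes of the parts is cheaply readable on $S$.

*Proof.* Split the parts into orbits, and refine each orbit along a maximal chain of block systems. This gives a tree of depth at most $1+\log n$. At the root, the tuple of shapes of the children takes at most $Nn$ values. At any other node the children are permuted by a small primitive group, so by (F1) the tuple takes at most $Nn^{2+c_0\Delta}$ values. Apply Lemma A.2 from the top down. ∎

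**Lemma A.4 (Grids).** Suppose a set is divided into an $m\times c$ grid of cells, with $m\le4c\Delta$, and:

- each column has constant shape;
- no cell shape occurs more than $\Delta$ times in a column;
- the arrays of cell shapes arise from at most $Nn$ base arrays by permuting rows and columns.

Then all cell shapes are constant on some nonempty subset of $\Omega$ whose indicator is cheap and uses only the grid.

*Proof.* There are at most $Nn\,m!\,c!$ arrays. Visit the columns cyclically. If the cell shapes in the current column vary, one query in that column halves the number of arrays. So the cell shapes in some column $v_0$ become constant after $\widetilde O(\Delta+\log N)$ visits per column.

Those shapes divide the rows into classes of size at most $\Delta$. In another column $v$, the tuple of shapes of the classes is determined by the base array and the preimages of $v_0$ and $v$. Fix it by Lemma A.2. Within one class of that column, the tuple of cell shapes takes at most $Nn^{\Delta+1}$ values. Fix it as well. ∎

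### Large alternating quotients

Let $G^\circ$ be the smallest normal subgroup of $G$ with small quotient. It shrinks when $G$ shrinks, and it has no nontrivial small quotient. Put $K=H^\circ$, so that $J^P/K^P$ is small.

By (F2), each simple quotient of $K$ is $\mathrm{Alt}(\Gamma)$ with $|\Gamma|>\Delta$. We call $\Gamma$ a *giant*. The group $K$ maps onto the product of these quotients, and $J$ acts on the disjoint union of the giants.

For $x\in V$, let $D_\Gamma(x)$ be the support, given by (F3), of the image of $K_x$ in $\mathrm{Alt}(\Gamma)$. The *support* of $x$ is $D(x)=\bigcup_\Gamma D_\Gamma(x)$. It is $J$-equivariant. Since
$$\prod_\Gamma\binom{|\Gamma|}{|D_\Gamma(x)|}\le n<\binom\Delta4,$$
we have $|D(x)|\le3$. We say that $x$ *touches* $T$ if $D(x)\cap T\ne\emptyset$.

For $T\subseteq\Gamma$, let $K(T)$ consist of the elements of $K$ that fix $\Gamma\setminus T$ pointwise and move only points touching $T$. Set $t=\lceil\log n\rceil+9$. Applying (F4) to the preimage of $\mathrm{Alt}(T)$ shows that
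$$K(T)\text{ maps onto }\mathrm{Alt}(T)\text{ whenever }|T|\ge t. \tag{1}$$

**Lemma A.5 (Gluing).** Let $U\subseteq T\subseteq\Gamma$, with $1\le|U|\le2$ and $|T|\le3t$. Let $g\in K(T)$ preserve $U$. Then some $h\in H$ moves only points touching $U$ and agrees with $g$ on every $x$ with $D_\Gamma(x)\subseteq U$.

*Proof.* Write $V[S]=\{x:D_\Gamma(x)\subseteq S\}$.

*Claim.* Let $A_1,\dots,A_l\subseteq S$ be disjoint, with $l\ge1$, and put $a=\max\{t,\sum|A_i|\}$. Let $\Sigma\subseteq\Gamma\setminus S$, with $|\Sigma|\ge100a$ and $|S|\ge1000a$. Suppose $k\in K$ is trivial on $\Gamma$ and, within $V[S]$, moves only points touching every $A_i$. Then some $k'\in K$, trivial on $\Gamma$, equals $k$ on $V[S]$ and, within $V[\Gamma\setminus\Sigma]$, moves only points touching every $A_i$.

If $l\ge4$, take $k'=1$. Otherwise choose fresh disjoint sets $B_1,\dots,B_l\subseteq S$ of size $a$, with union $B$. By (1), choose $u_i\in K(A_i\cup B_i)$ with $u_i(A_i)\subseteq B_i$. Define
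$$k_0=k,\qquad k_i=k_{i-1}\,u_i\,k_{i-1}^{-1}u_i^{-1}.$$
Step $i$ changes nothing on $V[S\setminus B_i]$. Its result fixes every point of $V$ that does not touch $A_i\cup B_i$, and it keeps the touching conditions for the other indices. Hence $k_l$ equals $k$ on $V[S\setminus B]$ and moves only points touching every $A_i\cup B_i$.

Conjugate $k_l$ by an element of $K(B\cup\Sigma)$ that sends $B$ into $\Sigma$. The result $k^*$ still equals $k$ on $V[S\setminus B]$, and it moves only points touching every $A_i\cup\Sigma$. Within $V[S]$, the remainder $(k^*)^{-1}k$ moves only points touching all of $A_1,\dots,A_l,B$. Repeat the construction on the remainder. After at most three rounds it is trivial on $V[S]$, and the product of the elements $k^*$ is the required $k'$. The stated sizes leave room for three rounds. This proves the claim.

Now choose disjoint $R_1,\dots,R_7\subseteq\Gamma\setminus T$ with $|R_i|=1000^i\,t$. Conjugate $g$ by an element of $K((T\setminus U)\cup R_i)$ that sends $T\setminus U$ into $R_i$. This gives $g_i\in K(U\cup R_i)$, equal to $g$ on $U$ and on $V[U]$.

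We modify these elements so that $g_i=g_l$ on $V[\Gamma\setminus(R_i\cup R_l)]$. Proceed by increasing $i$, and for each $i$ by increasing $l<i$. Put $S=\Gamma\setminus(R_i\cup R_l)$. Multiply $g_i^{-1}g_l$ by an element of $K(R_i\cup R_l)$ to obtain an element $k$ trivial on $\Gamma$. By the agreements already arranged, within $V[S]$ it moves only points touching all of $U,R_1,\dots,R_{l-1}$. Apply the claim with $\Sigma=R_i$ and replace $g_i$ by $g_ik'$. This creates the new agreement and preserves the earlier properties.

Define $h(x)=g_i(x)$ for any $i$ such that $x$ does not touch $R_i$. Two points touch at most six of the seven sets, so on each pair $h$ agrees with some $g_i$. Thus $h$ is a permutation, and $h\in H$ by 2-closure. ∎

For $C\subseteq P$, let $H_{[C]}$ be the pointwise stabilizer of $P\setminus C$ in $H$. It is 2-closed and normal in $J_C$.

**Lemma A.6 (Rows).** Suppose $\Gamma$ affects some position and $|D_\Gamma(p)|\le1$ for all $p\in P$. Define the *rows* $C_a=\{p:D_\Gamma(p)=\{a\}\}$, with union $P_\Gamma$, and let $C$ be one of them. Then $H^P$ contains a wreath product
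$$M_\Gamma=H_{[C]}^{\,C}\wr\mathrm{Sym}(\Gamma)$$
that permutes the rows and fixes $P\setminus P_\Gamma$. Conjugation by $J$ permutes these groups. If $|D(p)|\le1$ for all $p\in P$, then $K^P\le\prod_\Gamma M_\Gamma$.

*Proof.* Let $C=C_1$. For $a\ne1$, choose $g_a\in K(T_a)$ exchanging $1$ and $a$, with $|T_a|=t$, and put $g_1=1$. Identify $C_a$ with $C$ through $g_a$.

Lemma A.5 with $U=\{1,a\}$ gives an element that agrees with $g_a$ on these two rows and fixes all other positions. With $U=\{1\}$, it shows that $g_a^2$ restricts to an element of $H_{[C]}^C$. Combining the two gives the plain transposition of rows $1$ and $a$. Hence $M_\Gamma\le H^P$.

Suppose $g\in K(T)$, with $|T|=t$, sends $a$ to $b$. Lemma A.5 shows that $g_b^{-1}gg_a$ restricts to an element of $H_{[C]}^C$. Therefore $K(T)^P\le M_\Gamma$. In particular, $M_\Gamma$ does not depend on the choice of the $g_a$, so $J$ permutes these groups.

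Finally, $K^P\cap\prod M_\Gamma$ is normal in $K^P$. Every simple quotient of $K^P$ affects a position by (F4), so by (1) this subgroup maps onto it. The subgroup therefore equals $K^P$. ∎

The *type* of a row with values on it is its $M_\Gamma$-orbit. Two vectors on $P_\Gamma$ are $M_\Gamma$-equivalent exactly when they have the same multiset of types. The group $J_\Gamma$ acts on types through a quotient of $J_C^C$.

The *fibre* of a support $D$ is $\{p\in P:D(p)=D\}$. It has at most $\Delta^2/1000$ positions if $|D|=2$, and fewer than $\Delta$ if $|D|=3$.

**Lemma A.7 (Shared Giants).** Let $B$ be the fibre of a support $D$ with $|D|\ge2$, and suppose $J_B^B/H_{[B]}^B$ is not small. Then some $J$-orbit $S$ meeting $B$ is invariantly divided into grids of cells. Each grid has more than $\Delta$ rows and at least $\Delta$ columns, and each column lies in one fibre.

*Proof.* Let $K_1$ be the kernel of $K$ on all giants, and let $K_2=K_1^\circ$. Let $K^*$ be the preimage in $K$ of $\prod_\Gamma\mathrm{Alt}(\Gamma\setminus D)$. Then $J_B^B/(K^*)^B$ is small. None of these alternating quotients of $K^*$ affects a point of $B$, so by (F4) none factors through the action on $B$. Hence $(K^*)^B=K_1^B$, and $J_B^B/K_2^B$ is small.

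Call the giants of $K_2$ *inner*. There are at most $n$ of them. Suppose that no inner giant affects both $B$ and $P\setminus B$. By (F4), $(K_2\cap H_{[B]})^B$ then maps onto every simple quotient of $K_2^B$. Being normal, it equals $K_2^B$, contrary to the hypothesis.

So some inner giant $\Gamma'$ affects positions $p\in B$ and $p'\notin B$. Since $K_2$ preserves fibres, both fibres have more than $\Delta$ positions. Thus $|D|=2$ and $|D(p')|\le2$. The size of $B$ also forces the inner support of $p$ to be a single point $i\in\Gamma'$.

Let $D_0$ be the support of the stabilizer $K_{\Gamma'}$. Subgroups of index at most three in $K_p$ and in $K_{p'}$ stabilize $\Gamma'$. Hence $D_0\subseteq D\cap D(p')$, and $|D_0|\le1$. If $D_0$ were empty, (F4) would show that $K$ acts trivially on the orbit of $\Gamma'$. Then $\Gamma'$ would be a giant of $K$, on which $K_2$ acts trivially, a contradiction.

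So $D_0=\{u\}$ and $D=\{u,v\}$, with $v$ in some giant $\Gamma$. Place $p$ in the grid indexed by $(\Gamma',\Gamma)$, in row $i$ and column $v$. Extend this equivariantly to the $J$-orbit $S$ of $p$. The group $K_2$ is transitive on the rows, and $K_{\Gamma'}$ is transitive on the columns $\Gamma\setminus\{u\}$. ∎

### Reading a multiset of rows

Let $A_1,\dots,A_m\le Q$ and $S\le Q$. Index $u$ *sees* a nontrivial irreducible representation of $S$ if $A_u\cap S$ fixes a nonzero vector in it. The representation is *popular* if more than $0.9m$ indices see it, and *rare* otherwise.

**Lemma A.8 (Few Stabilizers Suffice).** Let $Q$ be small, with $|Q|\le n!$ and $m\le n$. There is a subgroup $Q'$, containing an intersection of $\widetilde O(\Delta)$ of the $A_u$, such that one of the following holds:

- (a) at least $0.1m$ indices see a rare representation of $Q'$;
- (b) $Q'$ has no popular representation.

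*Proof.* We define a recursive procedure on pairs $R\trianglelefteq S\le Q$. It halts entirely if it meets a group satisfying (a). Otherwise it returns a group $C$ with $R\le C\le S$, having no popular representation trivial on $R$. It also returns a family $\mathcal F$ of index sets, each of size at least $0.7m$, such that
$$S\cap\bigcap_{u\in I}(A_u\cap S)R\le C\quad\text{whenever }I\text{ meets every set in }\mathcal F. \tag{2}$$

Start with $C=S$ and $\mathcal F$ empty. While $C$ has a popular representation trivial on $R$, choose one with maximal kernel $R'$. Put $S_u=(A_u\cap C)R'$. Let $U$ be the set of indices that see this representation and see no rare one. Then $|U|\ge0.8m$.

For $w\in U$, the subgroup $S_w$ is proper. Moreover, $S_wR''=C$ for every normal subgroup $R''>R'$. Otherwise $w$ would see a representation trivial on $R''$, which is rare by maximality. So a maximal subgroup containing $S_w$ has core $R'$, and (F1) gives
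$$\log|S_w/R'|\le\Big(1-\frac1{c_0\Delta}\Big)\log|C/R'|. \tag{3}$$
Call the procedure on $(R',S_w)$, and let $C_w$ and $\mathcal F_w$ be its output.

At least $0.9m$ indices $u$ see no rare representation of $C_w$. For these, $(A_u\cap C_w)R'=C_w$, so $C_w\le S_u$. By averaging, there are $w'\in U$ and $U'\subseteq U$, with $|U'|\ge0.7m$, such that $C_w\le S_{w'}$ for all $w\in U'$. Apply (2) for $w'$ to the $0.9m$ indices just found. By the modular law, $C_w\le C_{w'}$ for all $w\in U'$.

Replace $C$ by $C_{w'}$. Add to $\mathcal F$ the set $U'$ and all members of the families $\mathcal F_w$. Property (2) persists: $I$ contains some $w\in U'$, so an element of the intersection lies in $S_w$, then in $C_w$, and then in $C_{w'}$.

Each loop has at most $k=\log n!$ iterations. By (3), the recursion has depth $\ell=O(\Delta\log k)$. Hence $|\mathcal F|\le(2km)^\ell$. A random set of $O(\ell\log(km))$ indices meets all sets in the families of all active calls, with positive probability. Add the at most $\ell$ indices $w$ that opened those calls. This shows that every group met contains an intersection of $\widetilde O(\Delta)$ of the $A_u$.

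Run the procedure on $(1,Q)$. It either meets (a) or returns a group satisfying (b). ∎

**Lemma A.9 (Multisets).** In Lemma A.6, suppose that $J_\Gamma$ induces a small group $Q$ on types. Suppose that, among the relevant types of each given shape, the type of a row is readable at load $d$. If the multiset of row shapes is constant on $\Omega$, then the multiset of types is readable at load $\widetilde O(d+\Delta+\log N)$ on $P_\Gamma$.

*Proof.* Enlarge the set of $m$-tuples of types so that it is closed under $Q$ and under rearrangement. Its multisets form at most $N_0=Nn$ orbits of $Q$. Given a tuple $x$, we construct a nonnegative function that is positive at $x$ and supported on its rearrangements. Symmetrizing then gives the indicator.

Any function of the rows having one of $\lambda$ given shapes has load at most $\lambda+d$. Indeed, we can query where these shapes occur and read only those rows.

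Apply Lemma A.8 to the stabilizers $A_u$ of the types $x_u$. This gives $Q'$ and an index set $I$. Restrict to tuples containing a $Q'$-translate of $(x_u)_{u\in I}$. Their multisets form at most $N'=N_0m^{|I|}$ orbits of $Q'$, because $\bigcap_{u\in I}A_u\le Q'$.

Restrict further to tuples having as many rows as $x$ in each $Q'$-orbit of types. These counts take at most $N'$ values. As in Lemma A.2, the indicator is a linear combination of functions that each involve $\log N'$ shapes. Its load is therefore at most $\log N'+d$.

The row functions of load $d$ form a $Q'$-module that restricts onto all functions on each orbit. For a representation $\rho$, let $f_\rho$ be the sum of the squared moduli of a basis of its isotypic component. Then $f_\rho$ has load $2d$. By Frobenius reciprocity, it is positive exactly on the types that see $\rho$.

List the rare representations as $\rho_1,\rho_2,\dots$. Put a type in class $j$ if $\rho_j$ is the first one it sees, and in a last class if it sees none. For each row $u$ with $x_u$ in class $j$, multiply by $f_{\rho_j}(y_u)$. This forces the class of $y_u$ to be at most $j$. Since the class sizes are fixed, every $y_u$ lies in the class of $x_u$.

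Each class has at most $0.9m$ rows, except possibly the last class in case (b). In that case its types are fixed by $Q'$, so its multiset is already determined. Recurse separately on the other classes, using $Q'$ and $N'$. The recursion has depth $O(\log m)$. ∎

### Counting steps

**Lemma A.10 (Two Counts).** Let $J$, $H$ and $P$ shrink through a sequence of steps, always satisfying the group hypotheses of Theorem 5.1. For a fixed position $p$, each of the following happens at only $\widetilde O(\Delta)$ steps.

1. The new $J$ is intransitive on the old $K$-orbits within the old $J$-orbit of $p$.
2. The giants meeting $D(p)$ have size at most $\Delta^2$, and the image of the new $K$ in the product of their alternating groups has index at least $2^{\lfloor\Delta/1000\rfloor}$.

*Proof.* For the first count, maintain a decreasing chain of blocks of imprimitivity containing $p$. Before each step, extend it from the intersection of its last member with the $J$-orbit of $p$ down to the $K$-orbit of $p$, using a maximal chain. Each new block has at most half the size of its predecessor, so there are at most $\log n$ links.

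To each link attach the group induced by the stabilizer of the larger block on the original translates of the smaller one. By (F1), its order is initially at most $n^{c_0\Delta}$, and it never grows. Each event of the first kind makes one of these groups strictly smaller.

For the second count, keep a record of past giants. All later groups $K$ act on it. Before an event, consider in turn the giants $\Gamma$ meeting $D(p)$. The kernel of $K$ on the record maps either trivially or onto $\mathrm{Alt}(\Gamma)$. In the latter case, add $\Gamma$ to the record. This shrinks the orbit of $p$ under the kernel by a factor exceeding $\Delta$, so it happens at most three times.

The action on the giants meeting $D(p)$ now factors through the record. The logarithm of the order of the group induced on the record increases by at most $3\Delta^2\log n$ in total. Each event decreases it by at least $\lfloor\Delta/1000\rfloor$. ∎

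## A. Proof of Theorem 4.1

For $a\in[0,1]^{r-1}$ and $x,y\in[0,1]^r$, define
$$G_a(s,s')=\prod_{l<r}\big(1+U(s,a_l)U(s',a_l)\big),\qquad \Phi(x,y)=\mathbb E_a\det[G_a(x_i,y_j)]_{i,j}.$$
Each term of the determinant uses each pair of vertices at most once. Taking independent copies of $a$ expresses $\mathbb E\,\Phi(x,y)^2$ through simple graphs with $4r-2$ vertices. If $U$ has fewer than $r$ blocks, two rows of the matrix coincide, and this expectation vanishes.

Conversely, suppose the law of $U(x,\cdot)$ in $L^2$ has distinct support points $f_1,\dots,f_r$. Put $w(a)=(f_i(a))_{i\le r}$. With $\circ$ the entrywise product, define
$$E_0=\mathrm{span}(\mathbf 1),\qquad E_l=E_{l-1}+w(a_l)\circ E_{l-1}.$$
A proper subspace containing $\mathbf 1$ cannot be preserved by almost every $w(a)$, because these vectors separate coordinates and so generate $\mathbb R^r$. Hence $E_{r-1}=\mathbb R^r$ with positive probability.

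On that event the Gram matrix $\big[\prod_l(1+f_i(a_l)f_j(a_l))\big]$ is positive definite, and it is always positive semidefinite. So its expected determinant is positive. Since $\Phi$ is continuous in the rows $U(x_i,\cdot)$ and $U(y_j,\cdot)$, we get $\mathbb E\,\Phi^2>0$.

Thus $\mathbb E\,\Phi^2=0$ forces the row to take fewer than $r$ values almost surely. By symmetry, $U$ is then a block model with fewer than $r$ blocks. ∎

## B. Proof of Theorem 4.2

Take $r=q$ above. Call $x$ a *transversal* if it meets each block once. In a $q$-block model, $\Phi(x,y)$ vanishes unless both tuples are transversals, and it then has constant nonzero absolute value. Therefore
$$\tau(x):=\mathbb E_y\,\Phi(x,y)^2=\gamma\,\mathbf 1[x\text{ is a transversal}]$$
for some $\gamma>0$. Each use of $\tau$ needs $3q-2$ fresh vertices and no edge between roots.

To copy the roots $x_i$ with $i\in I$, introduce new roots $x_i'$. Consider the $2\lceil\log q\rceil$ index sets $S$ defined by prescribing one binary digit. For each $S$, apply $\tau$ to $x$ with $x_i'$ substituted for all $i\in S\cap I$. If $x$ is a transversal and all these factors are nonzero, then $x_i'$ lies in a block occupied by $x_S$ for every $S\ni i$. So it lies in the block of $x_i$. The converse is immediate. One copy costs $O(q\log q)$ vertices.

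Consider a monomial $\prod W_{ij}^{\alpha_{ij}}\prod\pi_i^{\beta_i}$. Impose $\tau(x)$ and make full copies until there are $k$ roots per index, where $k$ is least with $\binom k2\ge d$. Place $\alpha_{ij}$ distinct edges between the roots of indices $i$ and $j$. For each $l\le e$, make one more copy with $I=\{i:\beta_i\ge l\}$.

The resulting combination of densities equals the symmetrized monomial times $q!\,\gamma^s(\prod_u\pi_u)^k$. Here $s$, the number of uses of $\tau$, does not depend on the monomial. Dividing by the value for the monomial $1$ removes this factor. ∎

## C. Proof of Theorem 5.1

By duality, it suffices to take a nonzero $H$-invariant function $\nu$ on $\Omega$ and find a cheap $f$ with $\sum_y\nu(y)f(y)\ne0$. From now on $\Omega$ is the set where $\nu\ne0$, and $N$ counts the $J$-orbits it meets.

We assume the theorem for sets of at most $|P|/\Delta$ positions, with the same $V$, $n$ and $\Delta$. This induction has depth at most four, so polylogarithmic losses at each level are harmless.

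**Operations.** We multiply $\nu$ by polynomials and sum out positions, always keeping $\nu$ nonzero and $H$-invariant.

- *Revealing.* Let $\sigma(y)$ be a partial colouring of $P$ that depends equivariantly on $y$. Suppose a polynomial is the indicator of a nonempty subset of $\Omega$ on which $\sigma=\sigma_0$. Replace $J$ and $H$ by the stabilizers of $\sigma_0$, and multiply $\nu$ by the average of the polynomial over the new $H$. This does not increase $N$.
- *Deleting.* Sum out an invariant set of constant shape. If its values have been revealed, $\nu$ stays nonzero. In other cases we check this.
- *Normalizing.* Suppose the multiset of shapes of an invariant family of disjoint labelled sets varies on $\Omega$. By the proof of Lemma A.2, a restriction of load $O(\log n)$ halves $N$. We do this whenever possible.

These operations preserve the group hypotheses and the constant shape of $P$.

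**Reduction.** Suppose some position has a support of size at least two, and let $\mathcal O$ be the $J$-orbit of that support. The shape of a member of $\mathcal O$ is the shape of its fibre, with positions labelled by their current $J$-orbits. We use the following terms.

- A *piece* is a $K$-orbit in $\mathcal O$. It consists of all sets with prescribed numbers of points in at most three giants.
- A *line* is obtained from a support by varying one point within its giant. It is *eligible* if the other points lie in giants of size at most $\Delta^2$.
- A support is *dense* if its shape occupies more than half of some eligible line through it.

Apply the first of the following moves that is available.

**Move 1: one shape occupies more than half of $\mathcal O$.** Choose $x\in\Omega$, and let $B$ be a fibre.

Suppose $J_B^B/H_{[B]}^B$ is small. Query the majority shape, keeping the answer for $x$. On each fibre $B$ with that shape, use induction to fix the $H_{[B]}$-orbit of $x_B$. Sum out these fibres. By invariance, the result is a positive multiple of $\nu$ with their values set to those of $x$. Pass to the stabilizers of these values. The deleted positions pay a cheap load. The other positions over $\mathcal O$ pay 1, and their orbits at least halve.

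Otherwise take $S$ from Lemma A.7. Its grids have at most $\Delta^2$ rows. Each cell has fewer than $\Delta$ positions, and each fibre has fewer than $\Delta$ columns. Because of the labels, more than half of the sets $S\cap B$ share one shape.

If some value occurs more than $\Delta$ times in that shape, it fills at least a $1/\Delta$ fraction of $S$. Reveal and delete its positions, at load 1 on $S$.

If not, query which sets $S\cap B$ have that shape, and call their columns *good*. Fix the shapes of the good columns by Lemma A.2, since each fibre allows at most $Nn^\Delta$ tuples. In every grid where at least a quarter of the columns are good, apply Lemma A.4 to those columns. Then read their cells with fewer than $\Delta$ queries each. Reveal and delete these values. This removes at least a quarter of $S$, at cheap load on $S$.

**Move 2: for some $x\in\Omega$, at least a tenth of $\mathcal O$ is dense.** We reveal all dense supports and their shapes.

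By Lemmas A.3 and A.2, fix the multiset of shapes in every piece to that of $x$. Treat fibres as positions. In each piece, the array of shapes is a relabelling of one of at most $Nn$ base arrays.

In each piece, choose a set $Z$ containing $\Delta$ points from each of its giants. Call a member of a line *sampled* if its varying point is in $Z$. By Hoeffding's inequality and a union bound, we can choose $Z$ so that, in $x$, the majority shape of any line that has one occurs on at least $\Delta/3$ sampled members.

Label the members of each eligible line as sampled or not. The multiset of these labelled shapes is determined by the base array and the preimage of $Z$. It takes at most $Nn^{3\Delta+1}$ values, so Lemma A.2 fixes it cheaply to its value at $x$. Do this in all pieces. Every remaining vector then has the sampling property. Since a support lies on at most three lines, at least $1/30$ of its supports are dense.

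The *slice* at $v\in Z$ consists of the supports in the piece that contain $v$. Consider the slices for which varying $v$ gives eligible lines, and fix their shapes by Lemma A.2. Their joint contents are determined by the base array, the preimages of the points of $Z$, and the preimages of the points in giants of size at most $\Delta^2$. So they take at most $2^E$ values, where $E=\log N+O(\Delta^2\log n)$.

While some slice varies and has received fewer than $12E/\Delta$ queries, use one query in it to halve the number of possible contents. At the end, at most $\Delta/12$ slices still vary.

Call a shape a *candidate* for an eligible line if it occurs on at least $\Delta/4$ sampled members whose varying point indexes a constant slice. Each line has at most four candidates, and any majority shape is among them. Let $E_c$ be the union of the lines with candidate $c$. The tuple of shapes of the sets $E_c$ is determined by the base array and the preimages of the points of $Z$. Fix this tuple, and then query $c$ in $E_c$ for every $c$. Each support takes part in at most twelve of these queries.

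The dense supports and their shapes are now constant, and we reveal them. No shape has a majority in $\mathcal O$, so every orbit of positions over $\mathcal O$ shrinks to at most $29/30$ of its size. The load is cheap and falls only on those positions.

**Move 3: all giants of $\mathcal O$ have size at most $\Delta^2$.** Choose $x\in\Omega$. All lines are eligible. By averaging, some piece has a point $u$ such that fewer than a tenth of its supports through $u$ are dense.

Put $r=\lfloor\Delta/1000\rfloor$. Throughout this move, $K$ and the pieces are those at its start. We make queries and reveal the answers for $x$. We stop as soon as one of three events occurs:

1. normalization becomes possible;
2. the current $J$ is intransitive on the pieces;
3. the image of $K\cap J$ on the giants of a piece has index at least $2^r$.

Until then, apply (F3) to the intersection of this image with each alternating factor. This gives supports $F_\Gamma$ of size less than $r$, such that the image contains $\prod\mathrm{Alt}(\Gamma\setminus F_\Gamma)$. Let $F$ be their union. It only grows.

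First query, on all of $\mathcal O$, the shape of a non-dense support through $u$. If we do not stop, then $u\in F$. Otherwise varying $u$ would show that this support is dense. Let $\mathcal O_1$ consist of the supports that now meet the set $F$ of their piece. It is invariant and makes up less than half of $\mathcal O$.

Next choose a non-dense support through $u$ whose other points avoid the current $F$. One exists because $F$ is so small. Query its shape on $\mathcal O_1$ only. The line obtained by varying one of its other points lies in $\mathcal O_1$. By the same argument, that point joins $F$ unless we stop. Repeating this, we stop within $3r$ queries.

Positions over $\mathcal O_1$ pay $O(\Delta)$, and their orbits halve. The other positions over $\mathcal O$ pay 1. If we stop by event 3 alone, transitivity gives the same index in every piece. So either $N$ halves, or every position that paid undergoes an event counted in Lemma A.10.

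**Move 4: some giant $\Gamma$ of $\mathcal O$ has more than $\Delta^2$ points.** By size, the supports in its piece are the pairs $\{u,v\}$, with $u\in\Gamma$ and $v$ in another giant of size at most $\Delta^2$. Also, no position has two support points in $\Gamma$.

If there are several pieces, pass to the subgroups that fix each piece. This halves the orbits over $\mathcal O$ at no load, and ends the move.

If there is one piece, apply Lemma A.6. The rows have a common size $w$ with $\Delta<w\le\Delta^2/10^4$. The eligible lines are the columns indexed by $v$. For $x\in\Omega$, fewer than a fifth of them have a majority shape. Choose $k=\lceil w/\Delta\rceil$ columns that have none. Pass to the subgroups that fix each of these columns, and fix the columns' multisets of shapes to those of $x$. The group $M_\Gamma$ is retained, since its generators fix all but two rows and hence preserve each column.

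The multiset of row types takes at most $Nw!$ values. By halving, the multiset of some $y\in\Omega$ is determined by the counts of $\log(Nw!)$ types. Distribute these types evenly among the $k$ columns. For each type, query its shape in the assigned column, and reveal the answer for $y$. This is cheap.

Keep the rows returned by some query. Fix the shape of the union of the other rows to its value at $y$, and delete them. The deleted rows contain none of the chosen types. So any vector that agrees with $y$ on the kept positions has the same multiset of types, and is $M_\Gamma$-equivalent to $y$. There is therefore no cancellation at $y$. Each query returns at most half of the rows, so every position in $P_\Gamma$ is deleted or has its orbit halved.

**Accounting.** Each move shrinks $J$ or $P$, so the reduction terminates.

Only Move 4 increases $N$. It adds at most $2s\log n/\Delta^3$ to $\log N$, where $s$ is the number of positions whose orbits it halves or which it deletes. The total increase is $O(n\log^2n/\Delta^3)=\widetilde O(\Delta)$. Hence there are $\widetilde O(\Delta+\log N)$ normalizations.

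Every other charge to a position is of one of three kinds:

- a cheap load, with which the position is deleted or its orbit shrinks by a constant factor;
- load 1, with which its orbit shrinks by a factor $1-1/\Delta$;
- load 1, followed by a normalization or an event of Lemma A.10.

The total load is therefore cheap.

**Conclusion.** Now $|D(p)|\le1$ for every position. By Lemma A.6, $K^P\le\prod M_\Gamma$, so $K$ fixes the positions with empty support. Hence $J$ induces a small group on the partition of $P$ into these single positions and the sets $P_\Gamma$. Read the shapes of the parts by Lemma A.3. Then read the multiset of row shapes in each $P_\Gamma$ by Lemma A.2.

For a row $C$ we have $K_C^C\le H_{[C]}^C$, so $J_C^C/H_{[C]}^C$ is small. By induction, the types of a given shape are cheaply readable. Lemma A.9 then reads the multiset of types in each $P_\Gamma$.

These data determine the orbit under $\prod M_\Gamma\le H^P$. The indicator of such an orbit in $\Omega$ has nonzero pairing with $\nu$. ∎

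## D. Proof of Theorem 6.1

Let $V=P$ consist of the $q$ *vertices*, carrying $\pi$, and the *pairs* $\{u,v\}$, including loops, carrying $W$. Let $J=H=S_q$, which is 2-closed on $V$. Let $\nu$ be the difference of the uniform measures on the two orbits. We may assume that the two multisets of entries agree.

We first eliminate all pairs, taking $n=q^2$ and $\Delta=\lceil10\sqrt q\rceil$. Every giant has at most $q\le\Delta^2$ points. So Move 4 never occurs, and $N\le2$ throughout. A vertex has a support of size at most one, because $\binom\Delta2>q$. Thus Moves 1–3 load and delete only pairs. Apply them whenever they are available.

Suppose that all supports have size at most one. We maintain that both endpoints of every remaining pair are in $P$. The support of an endpoint is contained in the support of the pair. So a pair in a row has each endpoint either in that row or fixed by $K$.

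For a giant of size $m$, each row has $b\le q/m<\Delta$ vertices. The stabilizer of the row in $K$ acts on the row through these vertices. Hence its stabilizer in $J$ induces a small group. By Lemma A.3, a set of pairs in a row is cheaply readable if it has constant shape and belongs to an invariant family.

Call the $K$-orbits of pairs *columns*, and their intersections with rows *cells*. A pair fixed by $K$ is both a column and a cell. For a $J$-orbit of pairs, we may query one cell shape and then read and delete the cells having it. Do this whenever it removes a $1/\Delta$ fraction of the orbit or makes $J$ intransitive on the orbit's columns. By Lemma A.10, these steps cost $\widetilde O(\Delta)$ per pair in total.

When no such step is available, every remaining pair lies in a row. Every column has constant shape, and each cell shape occurs fewer than $m/\Delta\le\Delta$ times in it. Take a $J$-orbit of $s$ giants, each with $c\ge1$ columns.

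*Case $c\Delta\ge m$.* Apply Lemma A.4 to each of these giants. Then read and delete all their pairs.

*Case $c\Delta<m$.* We have $b\ge1$ and $sbm\le q$, so
$$s(b+c)\le 2q/\Delta\le\Delta .$$
Choose one base row for each giant. Modulo $\prod M_\Gamma$, an element of $J$ permutes the base rows, and its action on them is determined by its action on their $sb$ vertices and $sc$ columns. Hence the tuple of the $s$ multisets of types takes at most $2\,\Delta!$ values. By halving, one such tuple is determined by the counts of $\widetilde O(\Delta)$ types.

For each of these types, query which rows have the same shape as that type on their pairs. Keep the rows returned and delete the others, including their vertices. As in Move 4, there is no cancellation. Then read and delete the pairs in the kept rows.

In either case, each pair that pays is deleted. Repeat until no pairs remain. Pairs have paid $\widetilde O(\sqrt q)$. Vertices have paid only for reducing $N$ from two to one, which happens at most once and costs $O(\log q)$.

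The current group $J=H$ is the stabilizer in $S_q$ of a colouring of vertices and pairs. It is therefore 2-closed on the $q$ vertices. Theorem 5.1 with $n=q$ now detects the remaining nonzero $\nu$ at load $\widetilde O(q^{1/4})$. The product of all the polynomials used is the required $f$. ∎

## E. Proof of Theorem 6.2 and Corollary 6.3

By Grzesik et al. (2024), $v(q)$ is finite, so for the upper bound we may assume that $q$ is large. Suppose a graphon agrees with $(\pi,W)$ on all motifs of the stated size. Theorem 4.1, with $r=q$ and $r=q+1$, shows that it is a block model $(\pi',W')$ with exactly $q$ blocks.

If it were not a relabelling of $(\pi,W)$, Theorem 6.1 would give a separating polynomial with $d=\widetilde O(q^{1/2})$ and $e=\widetilde O(q^{1/4})$. By Theorem 4.2, the models would then differ on a motif with $\widetilde O(q^{5/4})$ vertices. For large enough $C$ this is a contradiction.

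For the lower bound, consider graphons $U(x,y)=g(x)g(y)$. Their densities on at most $2q$ vertices depend only on the first $2q-1$ moments of $g$. The uniform law on $[0,1]$ shares these moments with its $q$-point Gaussian quadrature. The latter gives a $q$-block model and the former does not, so $v(q)\ge2q+1$.

For the corollary, the finitely many empirical densities converge almost surely (Lovász, 2012). The parameter space, with zero proportions and repeated rows allowed, is compact, and the densities are continuous on it. Every limit point of the minimizers therefore has the true densities. By Theorem 6.2, it is a relabelling of the true parameters. ∎
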